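# Optimal accuracy and confidence for non-convex stochastic compositional optimization under unknown heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many samples are needed to reach gradient norm $\epsilon$ with probability $1-\delta$ in non-convex stochastic compositional optimization. For noise with a bounded $p$th moment, $p\in(1,2]$, the answer is

$$\Theta\Big(\epsilon^{-\frac p{p-1}}\big(\epsilon^{-\kappa}+\log^2(1/\epsilon)\log(1/\delta)\big)\Big),$$

where $\kappa=1$ under mean-$p$th moment Lipschitzness and smoothness, and $\kappa=2$ without them. One method attains both bounds, given only a starting point, a sample budget and $\delta$. For unknown $p$, this lowers the exponents $\frac{3p}{2p-2}$ and $\frac{2p}{p-1}$ of Han, Wang, Xu and Zhang to the optimal $\frac{2p-1}{p-1}$ and $\frac{3p-2}{p-1}$. The method remains optimal for every uniformly integrable tail profile. The factor $\log^2(1/\epsilon)$ is necessary, even for single-level problems with finite variance.

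**Keywords:** stochastic compositional optimization, unknown tail index, high probability, variance reduction, lower bounds

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\Psi(x):=F(G(x)),\qquad F(y)=\mathbb E[f(y;\xi)],\quad G(x)=\mathbb E[g(x;\phi)]\in\mathbb R^q.\tag{P}$$

Only samples of $g$, $\nabla g$ and $\nabla f$ are available, and their variance may be infinite.

Han, Wang, Xu and Zhang [11] analyzed (P) for noise with a bounded $p$th moment. Their method NSCG-S reaches $\mathbb E\|\nabla\Psi\|\le\epsilon$ with $O(\epsilon^{-\frac{2p-1}{p-1}})$ samples if $p$ is known, and with $O(\epsilon^{-\frac{3p}{2p-2}})$ samples otherwise. Two examples show what these guarantees leave open.

**Example 1.1 (Pareto and stable noise).** Take tail index $1.2$, one of the values tested in [11]. Only moments of order below $1.2$ are finite, so the exponent of [11] for unknown $p$ exceeds $9$. The exponent obtained here is exactly $7$.

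**Example 1.2 (Reliability of one run).** The usual way to obtain confidence $1-\delta$ is to repeat a method about $\log(1/\delta)$ times and validate the outputs [8]. This multiplies the whole cost. We show that confidence requires only an additive term, and we identify that term.

### 1.1 Related work

The study of SCO with finite variance includes [17], and nested variance reduction gives complexity $O(\epsilon^{-3})$ [19, 14]. Besides [11], heavy tails are treated by Chayti and Fakhouri [3] for a deterministic convex outer function. Their schedules use the moment orders, and they leave high-probability bounds to future work.

For single-level problems, the optimal exponents are due to Zhang et al. [18] and Fradin et al. [7]. Clipping gives high-probability bounds for known $p$, with logarithmic factors on the leading term [4, 16, 7]. The preprint [20] studies high-probability guarantees for unknown $p$ at the rate without variance reduction.

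The closest adaptive result is that of Jiang [13]. It attains the optimal single-level complexity in mean square without knowing $p$, using unbiased gradients of the objective. It also allows a separate moment order for gradient differences and tracks the problem constants sharply, which we do not attempt.

We borrow the following ideas.

- Normalized steps with recursive estimators come from [6, 19, 11], and clipping such estimators from [16, 7].
- Setting the next target from the estimated gradient norm of a retained point, and comparing runs over guessed constants, follow [13].
- The selection rule in Lemma 5 is the biased-coin method of Grossman and Moshkovitz [10].
- The hard function adapts the chains of [2, 1], with coordinates hidden in blocks as in [13]. The slowly drifting observations follow the bandit lower bound of Gong and Sellke [9].
- Truncated moments of the form (1) are classical [15], as are median estimators [12]. Theorem 4 is in the spirit of [5].

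### 1.2 Challenges

- No unbiased gradient of $\Psi$ is available, and the error of each estimator enters the query of the next.
- One bad variance-reduction epoch can undo the progress of $1/\epsilon$ good ones. We therefore need exponential moments, at clipping levels that do not involve $p$.
- A small average gradient norm does not identify a good iterate. Finding one with high confidence has a cost of its own.

### 1.3 Contributions

Our main result, Theorem 2, gives a method that knows nothing about the noise or the problem constants. Theorem 3 shows that it is optimal jointly in accuracy and confidence, for every tail profile. To our knowledge, this joint characterization is new for single-level problems as well. Theorem 4 shows that $\delta$ cannot be removed from the inputs.

**Table 1.** Sample complexity for (P), where $R=\epsilon^{-\frac p{p-1}}\log^2(1/\epsilon)\log(1/\delta)$.

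| Result | Needs $p$ | Guarantee | $\kappa=2$ | $\kappa=1$ |
|---|---|---|---|---|
| [11, Theorems 1, 3] | yes | expectation | $\epsilon^{-\frac{3p-2}{p-1}}$ | $\epsilon^{-\frac{2p-1}{p-1}}$ |
| [11, Theorems 2, 4] | no | expectation | $\epsilon^{-\frac{2p}{p-1}}$ | $\epsilon^{-\frac{3p}{2p-2}}$ |
| Corollary 1 | no | expectation | $\epsilon^{-\frac{3p-2}{p-1}}$ | $\epsilon^{-\frac{2p-1}{p-1}}$ |
| Theorems 2, 3 (tight) | no | probability $1-\delta$ | $\epsilon^{-\frac{3p-2}{p-1}}+R$ | $\epsilon^{-\frac{2p-1}{p-1}}+R$ |

### 1.4 Notations and organization

We write $\lg=\log_2$, and $\Pi_a$ for the projection onto the centered Euclidean ball of radius $a$. The letters $c,C$ denote positive absolute constants, which are fixed when subscripted. Put

$$h(z)=\sqrt{1+\|z\|^2},\qquad \psi(t)=\min\{t,t^2\}.$$

Then $\|\nabla h\|\le1$, $0\preceq\nabla^2h\preceq I$, and $\psi(\|z\|)\le3(h(z)-1)$.

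Section 2 gives the assumptions, and Section 3 the descent routine. Sections 4 and 5 prove the upper and lower bounds.

## 2 Preliminaries

A *method with budget $N$* may be randomized, and always draws at most $N$ independent samples. As in [11], each sample is evaluated at no more than two points, chosen before the sample is drawn.

**Assumption 1** *For some $\Lambda\ge1$, the maps $F,\nabla F,G,\nabla G$ are $\Lambda$-Lipschitz and $\Psi(x_1)-\inf\Psi\le\Lambda$.*

Thus $\|\nabla\Psi\|\le\Lambda^2$, and $\nabla\Psi$ is $2$-Lipschitz when $\Lambda=1$. Our methods use three random maps:

$$\zeta_1(x;\phi)=g(x;\phi),\qquad \zeta_2(y;\xi)=\nabla f(y;\xi),\qquad \zeta_3(x,v;\phi)=\nabla g(x;\phi)^\top v\quad(\|v\|\le1).$$

Their targets are $\bar\zeta_1=G$, $\bar\zeta_2=\nabla F$ and $\bar\zeta_3=\nabla G^\top v$. We write $u$ for an argument, $\omega$ for a sample, and $X_i(u)=\zeta_i(u;\omega)-\bar\zeta_i(u)$. The distance $|u-u'|$ is Euclidean for $i=1,2$, and equals $\|x-x'\|+\|v-v'\|$ for $i=3$. Each $\bar\zeta_i$ is $\Lambda$-Lipschitz.

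A *tail profile* is a nonincreasing function $\chi:(0,\infty)\to(0,\infty)$ that tends to zero, has $s\chi(s)$ nondecreasing, and satisfies the normalization $\chi(1)\ge1$. A random vector $X$ *obeys* $\chi$ if $\mathbb EX=0$ and

$$\mathbb E\min\{\|X\|,\|X\|^2/s\}\le\chi(s)\qquad\text{for all }s>0.\tag{1}$$

**Assumption 2** *Every $X_i(u)$ obeys $\chi$.*

**Assumption 3** *For $u\ne u'$, the quotient $(X_i(u)-X_i(u'))/|u-u'|$, formed with one sample, obeys $\chi$.*

Let $\mathcal P_2(\Lambda,\chi)$ be the problems, of any dimensions, that satisfy Assumptions 1 and 2. Let $\mathcal P_1(\Lambda,\chi)$ be those that also satisfy Assumption 3.

**Remark 1** Since $\min\{t,t^2/s\}\le t^ps^{1-p}$, Assumptions 1–3 of [11] place (P) in $\mathcal P_2$ with

$$\chi(s)=\sigma^ps^{1-p},\qquad \sigma=\max\{1,V_g,V_J,V_f\},\tag{2}$$

in their notation. Their Assumption 4 places it in $\mathcal P_1$, by Minkowski's inequality, once $\sigma$ also exceeds $\Lambda+\max\{\ell_g,L_g,L_f\}$.

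Our conditions are weaker. For $1<p<2$, integrating the tail bound $\mathbb P(\|X\|>t)\le(\sigma/t)^p$ gives (2) up to the factor $\frac2{2-p}+\frac1{p-1}$, although the $p$th moment may be infinite. Any uniformly integrable centered family obeys a profile: take the larger of $1/s$ and the supremum of the left side of (1).

For $0<\epsilon\le1/2$ and $k\ge1$, define

$$m(\epsilon)=\min\{m>0:\chi(m\epsilon)\le\epsilon\},\qquad \mathcal T_\kappa(\epsilon,k)=\epsilon^{-\kappa}+k\lg^2(1/\epsilon),\qquad \mathcal N_\kappa(\epsilon,k)=m(\epsilon)\mathcal T_\kappa(\epsilon,k).$$

Under (2), $m(\epsilon)=(\sigma/\epsilon)^{p/(p-1)}$. Every profile is continuous and satisfies $\chi(s/t)\le t\chi(s)$ for $t\ge1$. It follows that, for $t,t'\ge1$ with $t\epsilon\le1/2$,

$$\chi(m(\epsilon)\epsilon)=\epsilon,\qquad m(\epsilon)\ge\epsilon^{-2},\qquad \mathcal N_\kappa(t\epsilon,t'k)\le t't^{-2}\mathcal N_\kappa(\epsilon,k).\tag{3}$$

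**Lemma 1** *Let $\bar X$ be the average of $n$ independent vectors that obey $\chi$. Then $\mathbb E\psi(\|\bar X\|)\le6\chi(n)$. If $n\ge m(\epsilon)$, then $\mathbb E\|\bar X\|\le3\epsilon$.*

*Proof.* The derivative bounds on $h$ give

$$h(z+z')\le h(z)+\langle\nabla h(z),z'\rangle+2\psi(\|z'\|).$$

Add the summands of $\bar X/a$ one at a time. The linear terms have mean zero, so (1) yields $\mathbb Eh(\bar X/a)\le1+2\chi(na)/a$. Take $a=1$ for the first claim and $a=\epsilon$ for the second. □

**Lemma 2** *Let $A$ have mean $\mu$ with $\|\mu\|\le a$. Put $\beta=\mathbb E\psi(\|A-\mu\|/a)$ and $D=(\Pi_{2a}A-\mu)/a$. Then $\mathbb Ee^{h(z+D)}\le e^{h(z)+62\beta}$ for every $z$.*

*Proof.* From $\|\Pi_{2a}A-A\|\le(\|A-\mu\|-a)_+$ we get $\|\mathbb ED\|\le\beta$. From $\|D\|\le\min\{3,\|A-\mu\|/a\}$ we get $\mathbb E\|D\|^2\le3\beta$.

The gradient of $e^h$ at $z$ has norm at most $e^{h(z)}$. Within distance $3$ of $z$, its Hessian has norm at most $2e^{3+h(z)}$. Taylor's theorem gives $\mathbb Ee^{h(z+D)}\le e^{h(z)}(1+\beta+3e^3\beta)$. □

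We also use the *majority bound*, a case of Hoeffding's inequality. If $8k+1$ independent events each have probability at least $3/4$, then more than half occur with probability at least $1-e^{-k}$.

## 3 Algorithm framework of clipped compositional tracking

Algorithm 1 tracks $G(x)$, then the outer gradient, then the vector–Jacobian product. It never estimates a matrix, and its clipping radii depend only on $\epsilon$. Every sum uses fresh samples.

**Algorithm 1**

**Require:** $\epsilon\in\{\frac12,\frac14,\dots\}$, $\kappa\in\{1,2\}$, integers $k\ge1$ and $B\ge\epsilon^{-2}$.

1. Set $\tau=\epsilon^{\kappa-2}$, $b=\lceil k\epsilon^\kappa\rceil$, $S=\lceil\epsilon B\rceil$ and $a_i=10^i\epsilon$.
2. Form $8k+1$ averages, each of $B$ samples of $g(x_1;\phi)$. Let $z_1$ be an average within $24\epsilon$ of more than half of them, or any average if none qualifies. Set $z_2=z_3=0$.
3. For $t=1,\dots,\epsilon^{-2}$:
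   - Process $i=1,2,3$ in order, with arguments $u_t^1=x_t$, $u_t^2=w_t^1$ and $u_t^3=(x_t,\Pi_1w_t^2)$. Here $w_t^i$ is the average over $r=1,\dots,b$ of
$$w_t^{i,r}=\begin{cases}z_i+\sum_{l=1}^B\Pi_{2a_i}\big[(\zeta_i(u_t^i;\omega_l)-z_i)/B\big],&\tau\text{ divides }t-1,\\[4pt] w_{t-1}^{i,r}+\Pi_{2a_i}\big[\frac1S\sum_{l=1}^S(\zeta_i(u_t^i;\omega_l)-\zeta_i(u_{t-1}^i;\omega_l))\big],&\text{otherwise.}\end{cases}\tag{4}$$
   - Set $x_{t+1}=x_t-\epsilon w_t^3/\|w_t^3\|$, or $x_{t+1}=x_t$ if $w_t^3=0$.

There are $\epsilon^{-\kappa}$ epochs of $\tau$ steps. Each copy of each estimator uses at most $3B$ samples per epoch. The total is therefore at most $CB(\epsilon^{-\kappa}+k)$.

**Lemma 3** *Suppose that (P) is in $\mathcal P_\kappa(1,\chi)$ and $B\ge m(\epsilon)$. With probability at least $1-2e^{-k}$,*

$$\epsilon^2\sum_{t=1}^{\epsilon^{-2}}\|\nabla\Psi(x_t)\|\le C_1\epsilon.$$

*Proof.* By Lemma 1, each average in step 2 is within $12\epsilon$ of $G(x_1)$ with probability at least $3/4$. The majority bound gives $\|z_1-G(x_1)\|\le36\epsilon$ with probability at least $1-e^{-k}$. Condition on such a $z_1$. The trajectory has length at most $1/\epsilon$, so $\|G(x_t)-z_1\|\le10/\epsilon$.

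We check that Lemma 2 applies, with $a=a_i$, to each bracket in (4), conditionally on all earlier samples.

*First line of (4).* The mean $(\bar\zeta_i(u_t^i)-z_i)/B$ has norm at most $10/(\epsilon B)\le a_i$. By (1), each of the $B$ brackets has $\beta\le\chi(Ba_i)/(Ba_i)\le1/B$.

*Second line of (4).* This line is used only when $\kappa=1$. Within an epoch, the three arguments move by at most $\epsilon$, $2a_1$ and $\epsilon+2a_2$ per step. Hence $|u_t^i-u_{t-1}^i|\le a_i$, and the mean has norm at most $a_i$. Assumption 3 and Lemma 1 give $\beta\le6\chi(S)\le6\epsilon$. An epoch has fewer than $1/\epsilon$ such steps.

The bounds on $\beta$ therefore sum to at most $7$ per copy and epoch. The conditional means telescope, so $(w_t^{i,r}-\bar\zeta_i(u_t^i))/a_i$ is the sum of the corresponding vectors $D$.

Put $e_t^i=\|w_t^i-\bar\zeta_i(u_t^i)\|$, and let $\mathcal F$ be the history before the epoch. Applying Lemma 2 successively to the brackets of all $b$ copies gives

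$$\mathbb E\big[e^{be_t^i/a_i}\mid\mathcal F\big]\le\mathbb E\Big[\exp\sum_{r=1}^bh\Big(\frac{w_t^{i,r}-\bar\zeta_i(u_t^i)}{a_i}\Big)\Bigm|\mathcal F\Big]\le e^{435b}.$$

Let $E$ be the epoch average of $e_t:=e_t^1+e_t^2+e_t^3$. Since $a_1+a_2+a_3=1110\epsilon$, convexity gives

$$\mathbb E\big[e^{bE/(1110\epsilon)}\mid\mathcal F\big]\le e^{435b}.$$

Multiply over the epochs and apply Markov's inequality. The overall average of $e_t$ is at most $436\cdot1110\,\epsilon$, except with probability $e^{-b\epsilon^{-\kappa}}\le e^{-k}$.

Assumption 1 and the nonexpansiveness of $\Pi_1$ give $\|w_t^3-\nabla\Psi(x_t)\|\le e_t$. By smoothness,

$$\Psi(x_{t+1})\le\Psi(x_t)-\epsilon\|w_t^3\|+\epsilon e_t+\epsilon^2\le\Psi(x_t)-\epsilon\|\nabla\Psi(x_t)\|+2\epsilon e_t+\epsilon^2.$$

Summing over $t$ bounds the average gradient norm by $2\epsilon$ plus twice the average of $e_t$. □

## 4 Methods with a single output

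A *probe* of $x$ with batch size $B$ computes three successive averages, each of $B$ fresh samples. It averages $g(x;\phi)$ to get $y$, then $\nabla f(y;\xi)$ to get $v$, then $\nabla g(x;\phi)^\top v$ to get $w$. It returns $\|w\|$.

For $n\ge k$, let $\operatorname{Med}(x;n,k)$ be the median of $8k+1$ probes with batch size $\lceil n/k\rceil$. This costs at most $54n$ samples.

**Lemma 4** *Under Assumptions 1 and 2, a probe with $B\ge m(\epsilon)$ is within $60\Lambda^2\epsilon$ of $\|\nabla\Psi(x)\|$ with probability at least $3/4$. If $n\ge km(\epsilon)$, then $\operatorname{Med}(x;n,k)$ has this accuracy with probability at least $1-e^{-k}$.*

*Proof.* By Lemma 1, both $\mathbb E\|y-G(x)\|$ and $\mathbb E\|v-\nabla F(y)\|$ are at most $3\epsilon$. Linearity in $v$ gives

$$\mathbb E\|w-\nabla G(x)^\top v\|\le3\epsilon\,\mathbb E\|v\|\le9\Lambda\epsilon.$$

Hence $\mathbb E\|w-\nabla\Psi(x)\|\le15\Lambda^2\epsilon$. Apply Markov's inequality and the majority bound. □

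### 4.1 The NSCG-C method

Validating $K$ candidates separately would take order $Kk$ probes. The next lemma, following [10], avoids this.

**Lemma 5** *Given $K\le k$ coins, there is a procedure that always makes at most $Ck\lg^2(2K)$ tosses and has the following property. If at least half of the coins have head probability at least $3/4$, then with probability at least $1-3e^{-k}$ it returns a coin whose head probability exceeds $1/4$.*

*Proof.* Put $L=\lceil\lg(2K)\rceil$ and $\nu=\lceil k/K\rceil$. Call $256L^2\nu$ tosses a *unit*.

A trial of a coin runs through levels $l=0,\dots,L$. Level $l$ spends $2^l$ fresh units and rejects the coin if the fraction of heads is below $\frac58-\frac l{4L}$. Try the coins in turn, and return the first that passes every level. Return any coin if the list ends or the cost would exceed $12K$ units. Since $K\nu\le2k$, the cost bound holds.

For the analysis, imagine that all $K$ trials are carried out independently. At level $l$, a deviation of $1/(8L)$ in a given direction has probability at most $e^{-8\cdot2^l\nu}$. There are three ways to fail.

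*A coin with head probability at most $1/4$ passes.* By the bound at level $L$, this has probability at most $Ke^{-16k}\le e^{-k}$.

*All coins are rejected.* A coin with head probability at least $3/4$ is rejected with probability at most $\sum_le^{-8\cdot2^l\nu}\le e^{-7\nu}$. There are at least $K/2$ of them, so this event has probability at most $e^{-k}$.

*The cost limit is exceeded.* Rejection at level $l\ge1$ means passing one threshold and then falling below another that is lower by $1/(4L)$. Compare the head probability with the midpoint of these thresholds. On either side, this event has probability at most $e^{-4\cdot2^l\nu}$.

Let $Z=2^{l+1}$ for a trial rejected at level $l$, and $Z=0$ for an accepted trial. Then

$$\mathbb Ee^{\nu Z}\le e^{2\nu}+\sum_{l\ge1}e^{-2\cdot2^l\nu}\le e^{3\nu}.$$

So rejected trials cost more than $4K$ units in total with probability at most $e^{-K\nu}\le e^{-k}$. The accepted trial costs fewer than $8K$ units. □

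We now define **NSCG-C**$(\epsilon,\kappa,k,n)$. It returns $x_1$ if $n<\epsilon^{-2}\mathcal T_\kappa(\epsilon,k)$. Otherwise it proceeds as follows.

1. Run Algorithm 1 with $B=\lceil n/\mathcal T_\kappa(\epsilon,k)\rceil$.
2. If $k\ge\epsilon^{-2}$, keep all of $x_1,\dots,x_{\epsilon^{-2}}$. Otherwise keep $k$ independent uniform draws from them.
3. Apply Lemma 5 to the kept points. A toss is a probe with batch size $B$, and it shows heads if its value is at most $(40C_1+60)\epsilon$.

**Theorem 1 (complexity with a given target)** *NSCG-C always uses at most $Cn$ samples. If (P) is in $\mathcal P_\kappa(1,\chi)$ and $n\ge\mathcal N_\kappa(\epsilon,k)$,  then its output satisfies $\|\nabla\Psi(\hat x)\|\le C_2\epsilon$ with probability at least $1-6e^{-k}$, where $C_2=40C_1+120$.*

*Proof.* The number $K$ of kept points satisfies $K\le k$ and $\lg(2K)\le3\lg(1/\epsilon)$. The cost is therefore at most $CB\mathcal T_\kappa(\epsilon,k)\le2Cn$.

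Under the hypothesis, $B\ge m(\epsilon)\ge\epsilon^{-2}$. On the event of Lemma 3, at most a fraction $1/40$ of the iterates have gradient norm above $40C_1\epsilon$. Such iterates make up more than half of the kept points with probability at most $2^k40^{-k/2}\le e^{-k}$.

By Lemma 4, every other kept point has head probability at least $3/4$. A point with gradient norm above $C_2\epsilon$ has head probability at most $1/4$. Lemma 5 completes the proof. □

### 4.2 The NSCG-A method

It remains to find the right target without knowing $\chi$, $\kappa$ or $\Lambda$. Given $N$ and $\delta\in(0,1/4]$, put

$$n_i=c_0N2^{-i},\qquad k_i=\lceil\ln(1/\delta)\rceil+i+3\qquad(i=0,1,\dots).$$

Call $i$ *active* if $n_i\ge k_i$.

**Algorithm 2**

Set $\hat x=x_1$. For each active $i$, in decreasing order:

1. Compute $H=\operatorname{Med}(\hat x;n_i,k_i)$. If $H=0$, go to the next index.
2. Let $\epsilon'$ be the largest integer power of two not exceeding $\min\{1/2,H/(8C_2)\}$.
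3. Run NSCG-C$(\epsilon',\kappa',k_i,n_i)$ for $\kappa'=1,2$, and evaluate $\operatorname{Med}(\cdot;n_i,k_i)$ at both outputs.
4. Among these three points, let $\hat x$ be one with the smallest estimate.

Stage $i$ costs at most $Cn_i$ samples. We fix $c_0\le1/216$ small enough that the total is at most $N/2$.

Suppose that $N\ge\mathcal N_\kappa(\epsilon,\ln(1/\delta))$, and put $\epsilon_i=\sqrt{5/c_0}\,2^i\epsilon$. Since $k_i\le(i+5)\ln(1/\delta)$, (3) gives

$$n_i\ge\mathcal N_\kappa(\epsilon_i,k_i)\ge k_im(\epsilon_i)\qquad\text{whenever }\epsilon_i\le1/2.\tag{5}$$

In particular, all such indices are active.

**Lemma 6** *If (P) is in $\mathcal P_\kappa(1,\chi)$ and $N\ge\mathcal N_\kappa(\epsilon,\ln(1/\delta))$, then Algorithm 2 returns $\hat x$ with $\|\nabla\Psi(\hat x)\|\le C\epsilon$ with probability at least $1-3\delta/4$.*

*Proof.* Put $A=16C_2+180$. We show by downward induction that $\|\nabla\Psi(\hat x)\|\le A\epsilon_i$ after stage $i$. This is trivial when $\epsilon_i>1/2$, because $\|\nabla\Psi\|\le1$.

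Let $\epsilon_i\le1/2$. By (5), Lemma 4 and Theorem 1, both of the following hold except with probability $9e^{-k_i}$.

- All medians computed in the stage have error at most $60\epsilon_i$.
- If $\epsilon'\ge\epsilon_i$, the run with $\kappa'=\kappa$ returns a point with gradient norm at most $C_2\epsilon'$.

The comparison in step 4 then loses at most $120\epsilon_i$. If $H=0$ or $\epsilon'<\epsilon_i$, then $H<16C_2\epsilon_i$, and the new gradient norm is at most $A\epsilon_i$. Otherwise, the induction hypothesis gives $H\le(2A+60)\epsilon_i$, and the new norm is at most $H/8+120\epsilon_i\le A\epsilon_i$.

Finally, $9\sum_{i\ge0}e^{-k_i}\le3\delta/4$. □

**NSCG-A** removes the restriction $\Lambda=1$. It starts with $\hat x=x_1$ and treats the active indices $j\ge1$ in decreasing order. At index $j$, it runs Algorithm 2 from $x_1$, with budget $N2^{-j}$ and the same $\delta$, on the functions

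$$2^{-j}g(x;\phi),\qquad 8^{-j}f(2^jy;\xi).\tag{6}$$

It evaluates $\operatorname{Med}(\cdot;n_j,k_j)$ for the original problem at the output and at $\hat x$, and retains the point with the smaller estimate.

**Theorem 2 (complexity with unknown noise)** *NSCG-A has inputs $x_1$, $N$ and $\delta\in(0,1/4]$, and uses at most $N$ samples. For every $\Lambda$, $\chi$ and $\kappa$, every problem in $\mathcal P_\kappa(\Lambda,\chi)$, and every $\epsilon\in(0,1/2]$ with*

$$N\ge m(\epsilon)\big(\epsilon^{-\kappa}+\lg^2(1/\epsilon)\ln(1/\delta)\big),$$

*its output satisfies $\|\nabla\Psi(\hat x)\|\le C\Lambda^4\epsilon$ with probability at least $1-\delta$.*

*Proof.* The runs use at most $N/2$ samples. The comparisons use at most $108\sum_{j\ge1}n_j\le N/2$.

Let $J=\max\{1,\lceil\lg\Lambda\rceil\}$, so that $2^J\le2\Lambda$. If $\epsilon_J>1/2$, the claim follows from $\|\nabla\Psi\|\le\Lambda^2$. Assume that $\epsilon_J\le1/2$.

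For $j=J$, problem (6) has objective $8^{-J}\Psi$ and satisfies Assumption 1 with constant $1$. The scaling only shrinks the noise and its difference quotients, so the problem lies in $\mathcal P_\kappa(1,\chi)$. By (3), its budget is at least $\mathcal N_\kappa(\epsilon_J,\ln(1/\delta))$. Lemma 6 gives an output with $\|\nabla\Psi\|\le C8^J\epsilon_J$, except with probability $3\delta/4$.

By (5) and Lemma 4, the comparisons at $j=J,\dots,1$ lose at most

$$\sum_{j=1}^J120\Lambda^2\epsilon_j\le240\Lambda^2\epsilon_J,$$

except with probability $2\sum_{j\ge1}e^{-k_j}\le\delta/4$. Since $\epsilon_J\le C\Lambda\epsilon$, the claim follows. □

**Corollary 1** *Run NSCG-A with $\delta=1/N$. Under Assumptions 1–3 of [11], it reaches $\mathbb E\|\nabla\Psi(\hat x)\|\le\epsilon$ with $O(\epsilon^{-\frac{3p-2}{p-1}})$ samples. If Assumption 4 of [11] also holds, $O(\epsilon^{-\frac{2p-1}{p-1}})$ samples suffice.*

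*Proof.* Use the profile (2) and any $N\ge4$. Let $\epsilon_*$ solve $N=2m(\epsilon_*)\epsilon_*^{-\kappa}$. For large $N$, we have $\lg^2(1/\epsilon_*)\ln N\le\epsilon_*^{-\kappa}$. Theorem 2 then gives $\mathbb E\|\nabla\Psi(\hat x)\|\le C\Lambda^4\epsilon_*+\Lambda^2/N=O(\epsilon_*)$. □

Ignorance of $p$ therefore costs only a constant factor. By Theorem 2, the same order of budget permits a failure probability as small as $\exp(-\epsilon^{-\kappa}/\lg^2(1/\epsilon))$.

## 5 Lower bounds

All instances in this section have $g(x;\phi)=x$ and $x_1=0$. They are therefore single-level problems, and only outer samples carry information.

### 5.1 A chain with unknown slopes

Fix integers $N\ge1$ and $K\ge2$, and a number $\rho\in(0,1/2]$. Put $L=\lfloor\lg K\rfloor$ and $n=4K(2N+1)$. Write $x=(x^1,\dots,x^K)$ with $x^t\in\mathbb R^n$. An instance consists of standard basis vectors $u_1,\dots,u_K\in\mathbb R^n$ and levels $l\in\{1,\dots,L\}^K$.

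Fix a smooth nonincreasing function $\Gamma$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Set $\gamma_0=1$ and

$$\gamma_t=\Gamma(\|x^t-u_t\|),\qquad \tilde\gamma_t=\Gamma\big(3\|x^t-u_t\|-\tfrac32\big),\qquad b_t=h(x^t-u_t)-h(x^t)-1\in[-2,0].$$

Define

$$\bar F=\sum_{t=1}^K\big(h(x^t)+\gamma_{t-1}b_t\big),\qquad \varphi_t=\gamma_{t-1}b_t\,\Gamma\Big(\sum_{s\ge t}\tilde\gamma_s^2\Big),\qquad f(x;\xi)=\bar F+\sum_{t=1}^K\Big(\frac{\xi_t}\rho-1\Big)\varphi_t.\tag{7}$$

The $\xi_t$ are independent Bernoulli variables with means $\rho l_t^2/L^2$. Write $F_l=\mathbb Ef(\cdot;\xi)$, and let

$$j(x)=1+\max\big(\{0\}\cup\{1\le t<K:\|x^t-u_t\|\le1/2\}\big).$$

We record three properties.

**(i) Locality.** Near $x$, every $\varphi_t$ with $t\ne j(x)$ vanishes. For $t>j(x)$ the factor $\gamma_{t-1}$ is zero there. For $t<j(x)$ the sum in $\varphi_t$ contains $\tilde\gamma_{j(x)-1}^2=1$.

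**(ii) Regularity.** The terms of $Q=\sum_{s\ge t}\tilde\gamma_s^2$ depend on disjoint blocks, so $\|\nabla Q\|^2\le CQ$ and $\|\nabla^2Q\|\le C$. As $\Gamma$ is constant for $Q\ge1/2$, each $\varphi_t$ has gradient and Hessian bounded by $C$. The Hessian of $\bar F$ is block tridiagonal with bounded blocks. Together with (i), this gives

$$\|\nabla F_l\|\le C\sqrt K,\qquad\|\nabla^2F_l\|\le C,\qquad F_l(0)-\inf F_l\le2K+4.$$

**(iii) Large gradients.** If $\|x^K-u_K\|>1/4$ and $l_{j(x)}=L$, then $\|\nabla F_l(x)\|>1/5$.

Indeed, $F_l=\bar F$ near $x$ by (i). Let $t$ be the first index with $\|x^t-u_t\|>1/4$. The gradient in block $t$ is $\nabla h(x^t-u_t)+b_{t+1}\nabla\gamma_t$, where $b_{K+1}=0$. Both terms are nonnegative multiples of $x^t-u_t$, and the first has norm at least $1/\sqrt{17}$.

**Lemma 7** *For every method with budget $N$, some instance (7) gives $\|\nabla F_l(\hat x)\|>1/5$ with probability at least*

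*(a) $1/2$, if $\rho N\le K/8$;*

*(b) $\exp(-C(K+\rho N/L^2))$, for every $\rho$.*

*Proof.* Draw the $u_t$ independently and uniformly. By (i), evaluating a sample at $x$ involves only the bit $\xi_{j(x)}$. Call each bit involved a *pull* of that link. There are at most $2N$ pulls.

*Step 1: progress requires a $1$ on every link.* This step holds whenever the mean of each pulled bit depends only on its link and on the number of earlier pulls of that link.

Start a counter at $r=0$, and increase it when a pull of link $r+1$ gives $1$. Call a query or output $x$ *lucky* if $\|x^t-u_t\|\le2/3$ for some $t>r$.

If $x$ is not lucky, then $j(x)\le r+1$, and $j(x)$ is determined by $u_1,\dots,u_r$. Near $x$, the only part of (7) that can depend on a later direction is $(\xi_{r+1}/\rho)\gamma_rb_{r+1}$. It vanishes unless link $r+1$ is pulled and gives $1$.

Until the first lucky point, the interaction therefore agrees with a simulation that discloses $u_{r+1}$ only when the counter increases. In that simulation, the undisclosed directions remain uniform. The balls of radius $2/3$ around distinct basis vectors are disjoint, so a lucky point occurs with probability at most $(2N+1)K/n=1/4$. Outside this event, $\|\hat x^K-u_K\|>1/4$ unless every link has produced a $1$.

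*Step 2: proof of (a).* Take every $l_t=L$. The expected number of pulled ones is at most $2\rho N\le K/4$. Hence $K$ ones occur with probability at most $1/4$. Step 1 and (iii) give the claim.

*Step 3: a reference law.* Put $t_0=2N/K$. Assign to the $i$th pull of a link the *age*

$$\alpha=\min\big\{L,\ \max\{0,\lceil\lg(i/t_0)\rceil\}\big\}.$$

Under the reference law $\mathbb Q$, this pull has mean $\rho\alpha^2/L^2$. A link then needs more than $t_0$ pulls to produce a $1$, which cannot happen for all $K$ links. By Step 1,

$$\mathbb Q(\|\hat x^K-u_K\|>1/4)\ge3/4.\tag{8}$$

Let $\mathbb P_l$ be the law of the directions, the method's randomness and the pulled bits under levels $l$. Let $W_l=d\mathbb Q/d\mathbb P_l$. For a pull with mean $s$ under $\mathbb Q$ and $s'$ under $\mathbb P_l$, put

$$D=\frac{(s-s')^2}{s'(1-s')}.$$

Let $D_l$ be the sum of $D$ over the pulls. Under $\mathbb Q$, each likelihood-ratio factor has conditional mean $1+D$. Hence $\mathbb E_{\mathbb Q}[W_le^{-D_l}]\le1$.

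The weights $\pi(l)=2^{-\sum_tl_t}$ sum to at most $1$. By Markov's inequality applied to $\sum_l\pi(l)W_le^{-D_l}$, with $\mathbb Q$-probability at least $3/4$,

$$W_l\le4e^{D_l}/\pi(l)\qquad\text{for all }l\text{ simultaneously}.\tag{9}$$

*Step 4: choosing the levels after the run.* Set $l^*_{j(\hat x)}=L$. For any other link $t$, let $l_t^*$ be the larger of $1$ and its highest age. If that link has $N_t$ pulls, then $2^{l_t^*}\le2+2N_t/t_0$. Since $2^L\le K$,

$$\sum_t2^{l_t^*}\le5K,\qquad\text{and so}\qquad\pi(l^*)\ge2^{-5K}.$$

A pull of link $t$ at age $\alpha\le l_t^*$ has $D\le8\rho(l_t^*-\alpha)^2/L^2$. For $\alpha<L$, a link has at most $2^\alpha t_0$ pulls of age $\alpha$. Using $\sum_{i\ge1}i^22^{-i}=6$, we obtain

$$D_{l^*}\le\frac{48\rho t_0}{L^2}\sum_t2^{l_t^*}\le\frac{480\rho N}{L^2}.$$

The events in (8) and (9) occur together with $\mathbb Q$-probability at least $1/2$. On their intersection, (iii) gives $\|\nabla F_{l^*}(\hat x)\|>1/5$. Changing measure separately on each event $\{l^*=l\}$ yields

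$$\sum_l\pi(l)\,\mathbb P_l\big(\|\nabla F_l(\hat x)\|>1/5\big)\ge\tfrac18\,2^{-10K}e^{-480\rho N/L^2}.$$

Some choice of levels and directions attains this bound. □

**Theorem 3 (matching lower bound)** *Let $\chi$ be a profile, $\kappa\in\{1,2\}$, $\epsilon\le1/2$ and $\delta\le1/4$. Consider any method with budget $N\le\mathcal N_\kappa(\epsilon,\ln(1/\delta))$, even one that knows all these quantities. Some problem in $\mathcal P_\kappa(1,\chi)$ satisfies*

$$\mathbb P\big(\|\nabla\Psi(\hat x)\|>c\epsilon\big)>\delta.$$

*For the profile (2), the noise in Assumption 2, and in Assumption 3 when $\kappa=1$, can be taken to have $p$th moment at most $\sigma^p$.*

*Proof.* Write $m=m(\epsilon)$ and $k=\ln(1/\delta)$. For a small absolute constant $c_1$, put $\rho=c_1/m$ and $\lambda=\epsilon^{\kappa-1}$. Use the outer function $c_1\epsilon\lambda f(y/\lambda;\xi)$, with $2\le K\le2\epsilon^{-\kappa}$. By (ii), Assumption 1 holds with $\Lambda=1$.

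The variable $Z_t=(\xi_t-\mathbb E\xi_t)/\rho$ has $\mathbb E|Z_t|\le2$ and $\mathbb EZ_t^2\le1/\rho$. By (i) and (ii), the gradient noise is at most $Cc_1\epsilon|Z_t|$ for one deterministic index $t$. When $\kappa=1$, a difference quotient is at most the sum of two such terms.

For small $c_1$, each such vector $X$ has $\mathbb E\|X\|\le\epsilon$ and $\mathbb E\|X\|^2\le m\epsilon^2$. The two monotonicity properties of $\chi$, together with (3), give $\chi(s)\ge\min\{\epsilon,m\epsilon^2/s\}$. So $X$ obeys $\chi$. Under (2), Hölder's inequality also gives $\mathbb E\|X\|^p\le\epsilon^{2-p}(m\epsilon^2)^{p-1}=\sigma^p$.

Choose a large absolute constant $A\ge1$, and then choose $c_1$ small. There are two cases.

If $k\lg^2(1/\epsilon)\le A\epsilon^{-\kappa}$, take $K=\lceil\epsilon^{-\kappa}\rceil$. Then $\rho N\le c_1(1+A)\epsilon^{-\kappa}\le K/8$, and Lemma 7(a) applies.

Otherwise take $K=\lceil\epsilon^{-1/2}\rceil$. Then

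$$L\ge\tfrac14\lg(1/\epsilon),\qquad K\le\frac{C}{\epsilon\lg^2(1/\epsilon)}\le\frac{Ck}A,\qquad \rho N\le2c_1k\lg^2(1/\epsilon).$$

Lemma 7(b) gives probability at least $\exp(-Ck(1/A+c_1))>e^{-k}$.

In both cases, the scaled gradient norm exceeds $c_1\epsilon/5$ on the event in question. □

For $\Lambda=1$, Theorems 2 and 3 use the same budget, and their accuracies differ by an absolute factor. This holds uniformly over all profiles.

### 5.2 The confidence level is a necessary input

**Theorem 4** *Let $1<p<2$, $1\le r\le N/10$ and $\eta=\frac18(r/N)^{\frac{p-1}p}$. Suppose that a method with budget $N$ attains gradient norm at most $\eta$ with probability at least $3/4$ on every problem in $\mathcal P_1(1,s^{1-p})$. Then, on some finite-variance problem in $\mathcal P_1(1,s^{-1})$, its gradient norm exceeds $\eta$ with probability at least $\frac12N^{-4r}$.*

*Proof.* Put $\rho=r/N$ and $a=2\eta$. In dimension one, let

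$$f(y;\xi)=a\Big[h(y+1)+\frac\xi\rho\big(h(y-1)-h(y+1)\big)\Big],\qquad\xi\in\{0,1\}.$$

The noise and its difference quotients are at most $2a|\xi-\mathbb E\xi|/\rho$. Assumption 1 holds with $\Lambda=1$ in both cases below.

If $\mathbb E\xi=\rho$, the $p$th moments are at most $2(2a)^p\rho^{1-p}\le1$. Here $F(y)=ah(y-1)$, so success requires $\hat x>0$. By Markov's inequality, with probability at least $1/2$ the method returns $\hat x>0$ and at most $4r$ of the $N$ bits equal $1$.

If $\mathbb E\xi=\rho^2$, the variances are at most $4a^2\le1$. For $y>0$,

$$F'(y)\ge a\big((1-\rho)/\sqrt2-\rho\big)>\eta.$$

On the event above, the likelihood ratio of the second law to the first is at least $\rho^{4r}\ge N^{-4r}$. □

This result gives a meaning to the exponents of [11] for unknown $p$. Put $k=N^{\kappa/(\kappa+2)}/\ln^2N$. With finite variance, Theorem 2 gives accuracy $O(N^{-1/(\kappa+2)})$ with failure probability $e^{-k}$. A method that is optimal at all confidence levels simultaneously must match this guarantee.

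Apply Theorem 4 with $r=k/(5\ln N)$. For $p<2$, such a method needs

$$\widetilde\Omega\big(\epsilon^{-\frac{3p}{2p-2}}\big)\ \text{ samples when }\kappa=1,\qquad \widetilde\Omega\big(\epsilon^{-\frac{2p}{p-1}}\big)\ \text{ samples when }\kappa=2,$$

even to succeed with probability $3/4$. Here $\widetilde\Omega$ hides logarithmic factors. These are the exponents in Theorems 4 and 2 of [11]. Supplying $\delta$ lets NSCG-A avoid them.

## 6 Conclusions

The minimax sample complexity of (P) is $m(\epsilon)(\epsilon^{-\kappa}+\log^2(1/\epsilon)\log(1/\delta))$, up to a constant factor in the accuracy. One method attains it without knowledge of the noise, the smoothness regime or the problem constants.

The characterization concerns deterministic budgets and at most two evaluations per sample. We have not optimized the numerical constants or the factor $\Lambda^4$. We also use one profile for the noise and its increments, and adapting to separate profiles is not addressed here.
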